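\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\bx}{\bar x}
\newcommand{\bc}{\bar c}
\newcommand{\de}{\delta}
\newcommand{\ph}{\varphi}
\newcommand{\Int}{{\rm int}\,}
\renewcommand\theenumi{\roman{enumi}}
\renewcommand\labelenumi{\rm(\theenumi)}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{\itshape A Short Proof and a Correction\\
of the Borwein--Preiss Vector Variational Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the vector variational principle of
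Kruger, Plubtieng and Seangwattana, arXiv:1508.07837 (2015).
A scalarization removes the ordering cone from the construction, and a single
monotone sequence of numbers yields the estimates both for infinitely many
and for finitely many perturbation terms.
One clause of the original statement is false: with finitely many terms, the
minimality condition need not hold for all large indices.
We give counterexamples and prove that the condition always holds for some
index, and for all large indices if the gauge-type function satisfies the
triangle inequality. All the other assertions are proved as originally stated.
\end{abstract}

\noindent\textbf{AMS Subject Classification:} 49J52; 49J53; 58E30

\section{Introduction}

A lower semicontinuous function which is bounded below on a complete metric
space need not attain its infimum. Variational principles restore attainment
by adding a small perturbation, and locate the resulting minimizer near a
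prescribed approximate one. Ekeland \cite{Eke74} adds a multiple of the
distance. Borwein and Preiss \cite{BorPre87} add a series of powers of the
norm, which can be smooth.

Li and Shi \cite{LiShi00} brought the two principles together by using a
\emph{gauge-type} function $\rho$ with weights $\de_0,\de_1,\ldots$, of which
the first $N$ are positive and the rest vanish. The value $N=+\infty$
corresponds to the principle of Borwein and Preiss (see also
\cite[Theorem~2.5.2]{BorZhu05} and \cite[Theorem~3.1]{BooChaKum25}), and
$N=1$ to that of Ekeland. A smooth principle for vector-valued functions is
due to Bednarczuk and Zagrodny \cite{BedZag10}. Kruger, Plubtieng and
Seangwattana sharpened the estimates of Li and Shi in \cite{KPS1} and stated
a vector version for arbitrary $N$ in \cite[Theorem~11]{KPS2}.

This article simplifies the proof of the last theorem by means of two
observations. First, the Gerstewitz function centred at the initial value
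$f(x_0)$ reduces all the conclusions to inequalities between real numbers.
Second, the partial sums of the Borwein--Preiss series can be continued
beyond the index $N-1$ so that the monotonicity argument familiar for
$N=+\infty$ works for every $N$. The sums and suprema in the theorem then
come out of one inequality, \eqref{key} below.

The tools themselves are known. The choice of almost minimal points in nested
sets is that of \cite{LiShi00,BorZhu05,KPS1}. For the Gerstewitz function see
\cite{GerWei90}, and for its use in vector Ekeland principles see
\cite{Tam92,Qiu13,BGNR22}; the same centring occurs in the proof of
\cite[Corollary~3.6]{Qiu13}.

The theorem cannot be proved exactly as stated in \cite{KPS2}, because its
part (iv) is false for every finite $N$. It claims a minimality condition for
all large indices $m$. For finite $N$ and general $\rho$, we prove this
condition for some $m\ge N-1$. Nothing else is changed. In particular, the
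entire original statement is obtained when $N=+\infty$, and also when $\rho$
satisfies the triangle inequality. For $N=1$, the latter assumption is
necessary. We are not aware of an earlier correction.

Section~\ref{S2} contains the definitions and the scalarization. The
principle is stated and proved in Section~\ref{S3}; the only result used
without proof is Cantor's intersection theorem. Section~\ref{S4} compares the
proof with the original one and presents the counterexamples and two
corollaries.

Throughout, $d$ denotes the distance between two points or from a point to a
set, $\B$ is the closed unit ball, and $\N=\{1,2,\ldots\}$. Empty sums are
zero. References to \cite{BooChaKum25,KPS1,KPS2,Qiu13} are to the arXiv
versions.

\section{Minimality, lower semicontinuity, scalarization}\label{S2}

Let $X$ be a metric space, $Y\ne\{0\}$ a normed space, $C\subset Y$ a pointed
closed convex cone, $\bc\in\Int C$ and $f:X\to Y$. Put
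\[
r:=d(\bc,Y\setminus C)\in(0,\infty).
\]
(This number is misprinted as $d(\bc,X\setminus C)$ in \cite{KPS2}.)
Since $C$ is closed, $\bc+r\B\subset C$. Since $C$ is pointed, $\bc\ne0$, and
$t\bc\in C$ only if $t\ge0$. An inclusion $y-t\bc\in C$ with $t=+\infty$ is
regarded as false.

The hypotheses of the principle involve the following three notions, taken
from \cite{KPS2}.

\begin{defn}\label{D}
\begin{enumerate}
\item
A continuous $\rho:X\times X\to[0,\infty]$ is a \emph{gauge-type function} if
it vanishes on the diagonal and, for each $\alpha>0$, there is a $\beta>0$
such that $d(x,u)<\alpha$ whenever $\rho(x,u)\le\beta$.
\item
A point $x_0$ is \emph{$\epsilon$-minimal for $f$ with respect to $\rho$ and
$\bc$} if, for all $x\in X$,
\[
f(x_0)-f(x)-\rho(x,x_0)\bc\in C
\quad\Longrightarrow\quad
f(x)-f(x_0)\in C+\epsilon\B.
\]
\item
The function $f$ is \emph{$C$-lower semicontinuous with respect to $\bc$} if
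$y-f(x)\in C$ whenever $y\in Y$, $u_k\to x$ in $X$, $t_k\to0$ in $\R$ and
$y-f(u_k)-t_k\bc\in C$ for all $k$.
\end{enumerate}
\end{defn}

By the \emph{triangle inequality} for $\rho$ we mean that
$\rho(w,u)\le\rho(w,v)+\rho(v,u)$ for all $u,v,w\in X$.

Fix $x_0\in X$ and define
\begin{equation}\label{phi}
\ph(x):=\inf T(x),\quad\mbox{where}\quad
T(x):=\{t\in\R\mid f(x_0)+t\bc-f(x)\in C\}.
\end{equation}
The properties of $\ph$ which we need are standard; we include their proof.

\begin{prop}\label{P}
The function $\ph$ is real-valued and $\ph(x_0)=0$. For all $x,u\in X$,
$t\in\R\cup\{+\infty\}$ and $\epsilon\ge0$,
\begin{align}
f(x_0)-f(x)-t\bc\in C&\quad\Longleftrightarrow\quad\ph(x)+t\le0,\label{a}\\
f(u)-f(x)-t\bc\in C&\quad\Longrightarrow\quad\ph(x)+t\le\ph(u),\label{b}\\
f(x)-f(x_0)\in C+\epsilon\B&\quad\Longrightarrow\quad
\ph(x)\ge-\epsilon/r.\label{c}
\end{align}
\end{prop}

\begin{proof}
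As $\bc+r\B\subset C$, the set $T(x)$ contains $\|f(x)-f(x_0)\|/r$, and the
premise of \eqref{c} gives $f(x)-f(x_0)+(\epsilon/r)\bc\in C$. In that case
$(t+\epsilon/r)\bc\in C$ for each $t\in T(x)$, which proves \eqref{c}.
Consequently $|\ph(x)|\le\|f(x)-f(x_0)\|/r$ for all $x$.
Since $C$ is closed and contains $\bc$, we have $T(x)=[\ph(x),\infty)$, which
is \eqref{a}. Adding $f(x_0)+\ph(u)\bc-f(u)\in C$ to the premise of \eqref{b}
shows that $\ph(u)-t\in T(x)$.
\end{proof}

\section{Borwein--Preiss vector variational principle}\label{S3}

The following is \cite[Theorem~11]{KPS2}, except that the original asserts
\eqref{iv2} for all sufficiently large $m$ without assuming the triangle
inequality.

\begin{thm}\label{main}
In the setting of Section~\ref{S2}, let $X$ be complete, $f$ be $C$-lower
semicontinuous with respect to $\bc$, and $\rho$ be a gauge-type function.
Let $\epsilon>0$, $0<\epsilon_i\downarrow0$ and $N\in\N\cup\{+\infty\}$, and
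let $\de_i>0$ for $0\le i<N$ and $\de_i=0$ for $i\ge N$.
Assume that $x_0$ is $\epsilon$-minimal for $f$ with respect to $\de_0\rho$
and $\bc$. Then some sequence $\{x_i\}_{i=1}^\infty\subset X$ converges to a
point $\bx$ and has the following properties, in which
\[
s_m:=\sup_{n\ge m}\Biggl(\sum_{i=m}^{n-1}\rho(x_{i+1},x_i)+\rho(\bx,x_n)\Biggr).
\]
\begin{enumerate}
\item
$\rho(\bx,x_0)\le\epsilon/(\de_0r)$.
\item
$\rho(\bx,x_i)<\epsilon_i$ for all $i\in\N$.
\item
If $N=+\infty$, then $\sum_{i=0}^\infty\de_i\rho(\bx,x_i)$ is finite and
\begin{equation}\label{iii1}
f(x_0)-f(\bx)-\Biggl(\sum_{i=0}^\infty\de_i\rho(\bx,x_i)\Biggr)\bc\in C.
\end{equation}
If $N<+\infty$, then $\sum_{i=N-1}^\infty\rho(x_{i+1},x_i)$ and all $s_m$
with $m\ge N-1$ are finite, and
\begin{equation}\label{iii2}
f(x_0)-f(\bx)-\Biggl(\sum_{i=0}^{N-2}\de_i\rho(\bx,x_i)
+\de_{N-1}s_{N-1}\Biggr)\bc\in C.
\end{equation}
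\item
Let $x\in X\setminus\{\bx\}$. If $N=+\infty$, then, for all sufficiently
large $m$,
\begin{equation}\label{iv1}
f(\bx)+\Biggl(\sum_{i=0}^\infty\de_i\rho(\bx,x_i)\Biggr)\bc
-f(x)-\Biggl(\sum_{i=0}^m\de_i\rho(x,x_i)\Biggr)\bc\notin C.
\end{equation}
If $N<+\infty$, then the condition
\begin{multline}\label{iv2}
f(\bx)+\Biggl(\sum_{i=0}^{N-2}\de_i\rho(\bx,x_i)+\de_{N-1}s_m\Biggr)\bc\\
-f(x)-\Biggl(\sum_{i=0}^{N-2}\de_i\rho(x,x_i)
+\de_{N-1}\rho(x,x_m)\Biggr)\bc\notin C
\end{multline}
holds for some $m\ge N-1$, and for all sufficiently large $m$ if $\rho$
satisfies the triangle inequality.
\end{enumerate}
\end{thm}

\begin{proof}
Once $x_0,\ldots,x_n$ are known, put $j:=\min\{n,N-1\}$ and
\[
p_n(x):=\sum_{i=0}^{j-1}\de_i\rho(x,x_i)
+\de_j\Biggl(\sum_{i=j}^{n-1}\rho(x_{i+1},x_i)+\rho(x,x_n)\Biggr),
\qquad F_n:=\ph+p_n,
\]
with $\ph$ given by \eqref{phi}. The step from $p_{n-1}$ to $p_n$ adds
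$\de_n\rho(x,x_n)$ if $n<N$, and otherwise replaces $\rho(x,x_{n-1})$ by
$\rho(x,x_n)+\rho(x_n,x_{n-1})$. Hence $p_n(x_n)=p_{n-1}(x_n)$ in all cases,
and
\begin{equation}\label{mon}
p_{n-1}\le p_n\quad
\mbox{if $n<N$ or $\rho$ satisfies the triangle inequality.}
\end{equation}
The sublevel sets of $\ph$ are closed, by \eqref{a} and
Definition~\ref{D}(iii) with $t_k=0$. So each $F_n$ is lower semicontinuous.

\medskip
(ii) Let $S_0:=\{x\in X\mid F_0(x)\le F_0(x_0)=0\}$. By \eqref{a}, the
$\epsilon$-minimality of $x_0$ and \eqref{c}, we have $\ph\ge-\epsilon/r$ on
$S_0$.

Suppose that $x_{n-1}\in S_{n-1}\subset S_0$ and
$F_{n-1}\le F_{n-1}(x_{n-1})\le0$ on $S_{n-1}$. With $j=\min\{n,N-1\}$, the
function $g_n:=\ph+\sum_{i=0}^{j-1}\de_i\rho(\cdot,x_i)$ lies between $\ph$
and $F_{n-1}$, so it is bounded on $S_{n-1}$. Choose $x_n\in S_{n-1}$ with
$g_n(x_n)<\inf_{S_{n-1}}g_n+\de_j\epsilon_n$, and let
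\[
S_n:=\{x\in S_{n-1}\mid F_n(x)\le F_n(x_n)\}.
\]
The induction continues, because
\begin{equation}\label{chain}
F_n(x_n)=F_{n-1}(x_n)\le F_{n-1}(x_{n-1})\le0.
\end{equation}
Since $F_n$ is $g_n+\de_j\rho(\cdot,x_n)$ plus a finite constant, each
$x\in S_n$ satisfies
\[
\de_j\rho(x,x_n)\le g_n(x_n)-g_n(x)<\de_j\epsilon_n.
\]
As $\rho$ is of gauge type, the diameters of the nested closed sets
$S_n\ni x_n$ tend to zero. By Cantor's theorem, $\bigcap_nS_n$ consists of a
single point $\bx$. Then $x_n\to\bx$ and (ii) holds.

\medskip
(i), (iii) and (iv). Let $\sigma_m:=\sup_{n\ge m}p_n(\bx)$. For $n\ge m$ we
have $F_n(\bx)\le F_n(x_n)\le F_m(x_m)$, by $\bx\in S_n$ and \eqref{chain}.
That is,
\begin{equation}\label{key}
\ph(\bx)+\sigma_m\le F_m(x_m)\qquad(m=0,1,\ldots).
\end{equation}
Taking $m=0$ gives $\de_0\rho(\bx,x_0)\le\sigma_0\le-\ph(\bx)\le\epsilon/r$.
This proves (i) and, by \eqref{a},
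\begin{equation}\label{III}
f(x_0)-f(\bx)-\sigma_0\bc\in C.
\end{equation}
Given $x\ne\bx$, take instead the least $m$ with $x\notin S_m$. Then
$F_m(x_m)<F_m(x)$, so \eqref{key} gives
\begin{equation}\label{strict}
\ph(\bx)+\sigma_m<\ph(x)+p_m(x).
\end{equation}
This inequality passes from $m$ to $m+1$ whenever $p_m\le p_{m+1}$, because
$\sigma_{m+1}\le\sigma_m$. By \eqref{mon}, it therefore holds for all large
$m$ if $N=+\infty$ or $\rho$ satisfies the triangle inequality, and for some
$m\ge N-1$ if $N<+\infty$. By \eqref{b}, it implies
\begin{equation}\label{IV}
f(\bx)+\sigma_m\bc-f(x)-p_m(x)\bc\notin C.
\end{equation}

It remains to write out the numbers $\sigma_m\le\epsilon/r$. If $N=+\infty$,
they all equal $\sum_{i=0}^\infty\de_i\rho(\bx,x_i)$, so \eqref{III} and
\eqref{IV} are \eqref{iii1} and \eqref{iv1}. If $N<+\infty$, then
$\sigma_0=\sigma_{N-1}$ by \eqref{mon}, and
\[
\sigma_m=\sum_{i=0}^{N-2}\de_i\rho(\bx,x_i)
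+\de_{N-1}\Biggl(\sum_{i=N-1}^{m-1}\rho(x_{i+1},x_i)+s_m\Biggr)
\qquad(m\ge N-1).
\]
This gives the finiteness claims in (iii) and turns \eqref{III} into
\eqref{iii2}. The sum inside the brackets also occurs in $p_m(x)$, and
cancelling it turns \eqref{IV} into \eqref{iv2}.
\end{proof}

\section{Comments and Corollaries}\label{S4}

Nothing in this section is needed for the proof of Theorem~\ref{main}. We
compare that proof with the original one, show that the change in part (iv) is
unavoidable, and check that the two classical special cases are unaffected.

\begin{rem}
1. The proof in \cite{KPS2} selects the points $x_n$ with a linear functional
obtained by separation, but defines the sets $S_n$ by cone inclusions, whose
closedness rests on a separate criterion. It then sums these inclusions over
the indices from $m$ to $n$ in three cases ($N>n$, $N\le m$ and $m<N\le n$),
proves the convergence of each of the two series by a norm estimate, and
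derives (iii) and (iv) twice, according to the value of $N$. Here
Proposition~\ref{P} replaces both the separation and the closedness
criterion, and \eqref{chain} replaces the three summations. Estimate (i),
both convergence claims and both forms of (iii) are the case $m=0$ of
\eqref{key}. For real-valued $f$ and $N=+\infty$, our argument reduces to the
usual one; cf.\ \cite{BorZhu05,BooChaKum25}.

2. The proof uses less than is assumed. It suffices that the sets
$\{x\mid f(x_0)+t\bc-f(x)\in C\}$, $t\in\R$, be closed and that $\rho$ be
lower semicontinuous in its first argument; cf.\ \cite[Remark~12.2]{KPS2}.

3. The gap in \cite{KPS2} is the derivation of formula (23) there. From
$x\notin S_m$ it is inferred that $x$ violates the condition imposed at step
$m$. However, $x$ may satisfy that condition and lie outside $S_{m-1}$. The
inference is valid for the first $m$ with $x\notin S_m$, and \eqref{mon} is
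what allows one to go further.
\end{rem}

In the next three statements, $Y=\R$, $C=[0,\infty)$, $\bc=1$ and
$N<+\infty$. The first one shows that the original claim already fails on
three points, and that ``some $m\ge N-1$'' in Theorem~\ref{main} cannot in
general be replaced by ``some $m\ge N$''.

\begin{exa}\label{E1}
Let $X=\{0,1,2\}\subset\R$, $\rho(x,u)=(x-u)^2$, $f(x)=-x$, $x_0=0$,
$\epsilon=2$, $\epsilon_i=2^{-i}$, $N=1$ and $\de_0=1$. All the hypotheses of
Theorem~\ref{main} hold. Condition \eqref{iii2} gives $\bx-\bx^2\ge0$, so
$\bx\in\{0,1\}$. Condition (ii) forces $x_m=\bx$, and hence $s_m=0$, for all
$m\ge1$. For $x=\bx+1$ and every $m\ge1$, the left-hand side of \eqref{iv2}
equals $0\in C$.
\end{exa}

To treat other values of $N$, suppose that $x_i\to\bx$ and that, for each
$x\ne\bx$, condition \eqref{iv2} holds for infinitely many $m$. Since
$s_m\ge0$ and $\rho$ is continuous, it follows that
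\begin{equation}\label{lim}
f(\bx)+\sum_{i=0}^{N-2}\de_i\rho(\bx,x_i)
\le f(x)+\sum_{i=0}^{N-2}\de_i\rho(x,x_i)+\de_{N-1}\rho(x,\bx)
\qquad(x\in X).
\end{equation}

\begin{exa}\label{E2}
Let $N\in\N$ and $\de_0,\ldots,\de_{N-1}>0$ be arbitrary. Let $X=c_0$ with
the supremum norm and unit vectors $e_k$, and put
\[
\rho(x,u)=\|x-u\|^2,\qquad
f(x)=\exp\Biggl(\sum_{k=1}^\infty2^{-k}x(k)\Biggr),\qquad
x_0=0,\qquad\epsilon=1.
\]
As $f$ is continuous and positive and $f(x_0)=1$, the hypotheses of
Theorem~\ref{main} hold. Suppose that some points $\bx,x_1,x_2,\ldots$
satisfy \eqref{lim}. Take $k$ so large that $|\bx(k)-x_i(k)|<\|\bx-x_i\|$ for
each $i\le N-2$ with $x_i\ne\bx$. Let $x=\bx-te_k$ with $t>0$ small. Then
$\|x-x_i\|=\|\bx-x_i\|$ for those $i$, while $\|x-x_i\|=t$ if $x_i=\bx$. So
\eqref{lim} gives
\[
f(\bx)\bigl(1-\exp(-2^{-k}t)\bigr)\le t^2\sum_{i=0}^{N-1}\de_i.
\]
Dividing by $t$ and letting $t\downarrow0$, we get $f(\bx)\le0$, a
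contradiction. Thus, whatever the finite $N$, condition \eqref{iv2} cannot be
guaranteed even for infinitely many $m$.
\end{exa}

Being scalar, Example~\ref{E2} also contradicts the case $N<+\infty$ of
\cite[Theorem~3(iv)]{KPS1}. It likewise refutes the versions of \eqref{lim}
asserted without the triangle inequality in \cite[Corollary~5]{KPS1},
\cite[Corollary~14]{KPS2} and \cite[Theorem~4.1(c)]{BooChaKum25}.

For $N=1$, Theorem~\ref{main} covers every gauge-type function for which the
original statement is true.

\begin{prop}
Let $N=1$ and $\de_0>0$, and let $\rho$ be a gauge-type function on $X$
violating the triangle inequality. Then there are a bounded lower
semicontinuous $f:X\to\R$ and a point $x_0$ such that no sequence $x_i\to\bx$
satisfies both \eqref{iii2} and \eqref{lim}.
\end{prop}

\begin{proof}
By rescaling $f$, we may assume that $\de_0=1$. Choose $u,v,w\in X$ and
$\eta>0$ with $\rho(w,u)>\rho(w,v)+\rho(v,u)+2\eta$; the three points are
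necessarily distinct. Put $x_0=u$,
\[
f(v)=-\rho(v,u)-\eta,\qquad f(w)=f(v)-\rho(w,v)-\eta,
\]
and $f=0$ elsewhere. This function is lower semicontinuous, and $x_0$ is
$\epsilon$-minimal with $\epsilon=-f(w)$. Condition \eqref{iii2} gives
$f(\bx)+\rho(\bx,u)\le0$, so $\bx\in\{u,v\}$. But \eqref{lim} fails at $x=v$
if $\bx=u$, and at $x=w$ if $\bx=v$.
\end{proof}

\begin{rem}
Return to the general vector setting and let $2\le N<+\infty$. Our
construction still gives \eqref{iv2} for all large $m$ at every $x$ with
$\rho(x,\bx)>\epsilon_{N-1}$. Indeed, $g_m=F_{N-2}=:g$ for all $m\ge N-1$. If
\eqref{iv2} fails for such an $m$, so does \eqref{strict}, and \eqref{key}
gives $F_m(x)\le F_m(x_m)$. As $x_m\in S_{N-1}$, we obtain
\[
g(x)+\de_{N-1}\rho(x,x_m)\le g(x_m)\le g(x_{N-1})=F_{N-1}(x_{N-1}).
\]
By \eqref{mon} and \eqref{chain}, $F_n(x)\le g(x)\le F_n(x_n)$ for all
$n\le N-2$, so $x\in S_{N-2}$. The choice of $x_{N-1}$ now yields
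$\rho(x,x_m)<\epsilon_{N-1}$. If this happens for infinitely many $m$, then
$\rho(x,\bx)\le\epsilon_{N-1}$.
\end{rem}

We finish with the vector principles of Borwein--Preiss and Ekeland type
derived in \cite[Section~4]{KPS2}. Both remain valid.

\begin{cor}
In Theorem~\ref{main}, let $N=+\infty$ and
$p(x):=\sum_{i=0}^\infty\de_i\rho(x,x_i)$. Then
$f(\bx)+p(\bx)\bc-f(x)-p(x)\bc\notin C$ for all $x\ne\bx$ with $p(x)<\infty$.
\end{cor}

\begin{proof}
Otherwise, adding $(p(x)-p_m(x))\bc\in C$ would contradict \eqref{iv1}.
\end{proof}

\begin{cor}
Let $X$ be complete, $f$ be $C$-lower semicontinuous with respect to $\bc$,
and $\epsilon,\lambda>0$. If $x_0$ is $\epsilon$-minimal for $f$ with respect
to $(\epsilon/\lambda)d$ and $\bc$, then some $\bx\in X$ satisfies
$d(\bx,x_0)\le\lambda/r$,
\[
f(x_0)-f(\bx)-\frac\epsilon\lambda d(\bx,x_0)\bc\in C
\quad\mbox{and}\quad
f(\bx)-f(x)-\frac\epsilon\lambda d(x,\bx)\bc\notin C\quad(x\ne\bx).
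\]
\end{cor}

\begin{proof}
Apply Theorem~\ref{main} with $N=1$, $\rho=d$, $\de_0=\epsilon/\lambda$ and
$\epsilon_i=2^{-i}$. Use $s_0\ge d(\bx,x_0)$ in \eqref{iii2}, and
$d(x,x_m)-s_m\le d(x,x_m)-d(\bx,x_m)\le d(x,\bx)$ in \eqref{iv2}.
\end{proof}

\end{document}
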